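# The Price of Local Evidence in Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Scan statistics, Bonferroni tests and max-type composite scores raise an alarm only when some small region justifies it by itself. The optimal detector of a local anomaly lacks this property, because it adds likelihood ratios over the whole field. We ask how much detection power the property costs in the worst case over all models satisfying the Markov and Mask assumptions of Saligrama and Zhao. At false alarm level $\alpha$ the answer is $\sqrt{\alpha/2}+O(\alpha)$. Our upper bound is non-asymptotic and does not depend on the graph, the number of locations, the prior, the densities or the strength of dependence. It is achieved by summing likelihood ratios locally and then maximizing. If an alarm may cite $r$ regions, the price is $(\alpha^r/(r+1)!)^{1/(r+1)}+O_r(\alpha)$. For independent locations we also determine, for every $\alpha$, the exact worst-case ratio between the miss probabilities of the max rule and the optimal rule. It is about $1.163$ at the 5% level.

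## 1 Introduction

In sensor networks, traffic monitoring and video surveillance, an alarm is most useful when it comes with its evidence, such as a few sensors or a few minutes of footage. An operator should be able to confirm the alarm from that evidence alone. Scan statistics allow this, and so does the MAX-LCS detector of Saligrama and Zhao [1]. The optimal rule in their model is a sum over all locations, and it may raise an alarm because of weak indications that lie far apart. They prefer the maximum for practical reasons and suggest that little is lost when windows are large. In this paper we ask what the requirement of local evidence costs, over all rules that meet it and all models in their class.

Comparisons of maximum and average likelihood ratios in specific models have a long history [2, 3]. The scan attains asymptotic detection boundaries for many families of clusters [4], and Chan and Walther [5] determine the scales at which each statistic is asymptotically optimal in Gaussian white noise. Walther and Perry [6] explain why such results are too coarse to compare finite-sample power. Gui, Jiang and Wang [7] show that sums of heavy-tailed scores become equivalent to the Bonferroni test as $\alpha\to0$, for a fixed number of pairwise normal statistics.

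The closest finite-sample result we know is due to Wang [8]. It bounds the power gap between the maximum and the likelihood ratio rule for one active coordinate in a diagonal Gaussian experiment. Those bounds are evaluated numerically for a given design and signal strength, where they can be much smaller than ours. We know of no earlier bound that holds for all densities and any number of locations. Worst-case losses have been studied for decentralized sensor networks [9], but that is a different testing problem.

We recall the model in Sec. 2 and define local evidence in Sec. 3. Sec. 4 introduces our scores, and Sec. 5 gives upper and lower bounds that agree up to a term of order $\alpha$. The Markov and Mask assumptions yield an exact product identity, so no mixing condition is needed. Sec. 5.1 gives the exact constant for independent locations, and Sec. 5.2 shows that neither assumption can be dropped. Sec. 6 lists numerical values. All proofs are in the appendix.

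## 2 Local Anomaly Model

A data sample $x=(x_v)_{v\in V}$ is indexed by a finite graph with metric $d$ and $T=|V|$ nodes. We test

$$H_0:\ x\sim f_0\qquad\text{against}\qquad H_1:\ x\sim\sum_{i\in I}P_if_i .$$

Here $I$ is a finite list of candidate anomalies and $P$ is any prior on it. Densities are taken with respect to a product measure, and $f_i$ vanishes wherever $f_0$ does. Anomaly $i$ occupies a nonempty set $\omega_i$ contained in a ball of radius $s$. We write $\omega_{i,\epsilon}$ for the nodes within distance $\epsilon$ of $\omega_i$.

**Definition 1** ([1]). The model has *local structure* if the following hold for each $i$.

**(1) Markov Assumption:** Under both $f_0$ and $f_i$, the data in $\omega_i$ and the data outside $\omega_{i,\epsilon}$ are independent given the data in $\omega_{i,\epsilon}\setminus\omega_i$.

**(2) Mask Assumption:** The data outside $\omega_i$ have the same law under $f_0$ and $f_i$.

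The sets $\omega_i$ may overlap or coincide, so the list can contain many shapes, radii and amplitudes. Our setting has two limitations.

**(a) One anomaly.** Under $H_1$ exactly one member of the list is present.

**(b) Known scores.** We treat the likelihood ratios as given. We account for calibration on a finite nominal sample, but not for density estimation error.

### 2.1 Examples

**Signals in Markov noise.** Let $f_0$ be a positive density on $\mathbb R^V$ that factorizes over cliques, and let anomaly $i$ add a fixed signal supported on $\omega_i$. Definition 1 holds with $\epsilon=1$. This includes fields with long-range correlation, such as the Gaussian free field.

**Overwritten data.** For the same $f_0$, anomaly $i$ may replace $x_{\omega_i}$ by an independent draw from any density.

**One deviant channel.** There are $T$ independent channels, and one of them changes its law. Here $s=\epsilon=0$.

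## 3 Problem Formulation and Local Witnesses

Let $L_i=f_i/f_0$ and

$$X_i=P_iL_i,\qquad S=\sum_{i\in I}X_i .$$

A rule that raises an alarm with probability $\varphi(x)$ has false alarm rate $\mathbb E_0\varphi$, power $P_D(\varphi)=\mathbb E_0[S\varphi]$ and miss probability $P_M(\varphi)=1-P_D(\varphi)$. It has *level* $\alpha\in(0,1)$ if $\mathbb E_0\varphi\le\alpha$. By the Neyman–Pearson lemma, the optimal values $P_D^*(\alpha)$ and $P_M^*(\alpha)$ are attained by thresholding $S$.

The next definition adapts the notion of a certificate from Boolean complexity.

**Definition 2.** A deterministic rule has *$r$ witnesses of radius $h$* if, whenever $x$ raises an alarm, there is a union $U$ of $r$ balls of radius $h$ such that every $y$ with $y_U=x_U$ also raises an alarm. A randomized rule has this property if it does for each value of its seed, which is independent of $x$.

Bonferroni tests and scans over windows of radius $h$ have one witness, whatever their weights or penalties. So does MAX-LCS, with the training set as the seed.

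We say that $i$ and $j$ *interact* if $d(\omega_i,\omega_j)\le\epsilon$. Let $\mathcal N(i)$ be the set of indices that interact with $i$, including $i$ itself.

**Lemma 1.** *Under Definition 1, $L_i$ is a function of $x_{\omega_{i,\epsilon}}$. If no two of $i_1,\dots,i_l$ interact, then*

$$\mathbb E_0[L_{i_1}\cdots L_{i_l}]=1. \tag{1}$$

The first statement is Lemma 1 of [1]. The second holds because non-interacting likelihood ratios are co-valid e-variables in the sense of Ming et al. [10], who use such products to construct valid p-values. We use them to bound a loss of power.

## 4 Scores based on Local Sums

For $A\subset I$ write $X(A)=\sum_{i\in A}X_i$. For $r\ge1$ define

$$G_r(x)=\max_{i_1,\dots,i_r\in I}X\big(\mathcal N(i_1)\cup\dots\cup\mathcal N(i_r)\big). \tag{2}$$

For sliding windows on a time series, $G_1$ is the maximum of a moving sum of the weighted likelihood ratios.

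**Algorithm.**

**(Step 1)** Compute $X_i$ for each $i$, and then $G_r$.

**(Step 2)** Raise an alarm if $G_r>u$, and toss a coin if $G_r=u$. Choose $u\ge0$ and the bias of the coin so that the false alarm rate equals $\alpha$.

We call this rule $\psi_r$. By Lemma 1, $X(\mathcal N(i))$ depends only on the data in a ball of radius $3s+2\epsilon$. If the data are fixed on the balls of a maximizing tuple in Equation 2, no change elsewhere can lower $G_r$. Hence $\psi_r$ has $r$ witnesses of radius $3s+2\epsilon$.

The threshold can also be set by ranking, as in [1]. Given $n$ independent nominal samples and $1\le j\le n$, the *rank rule* for a statistic raises an alarm when the test sample has one of the $j$ largest of the $n+1$ values. Ties are broken by independent uniform labels, so the false alarm rate is $j/(n+1)$.

## 5 Theoretical Properties of the Scores

Let $c_r=((r+1)!)^{-1/(r+1)}$ and

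$$\Delta_1(\alpha)=\frac{\alpha+\sqrt{\alpha^2+8\alpha}}4,\qquad
\Delta_r(\alpha)=\min\Big\{\alpha^{\frac r{r+1}},\ c_r\alpha^{\frac r{r+1}}+4(r+1)!\,\alpha\Big\}\quad(r\ge2).$$

Note that $\Delta_1(\alpha)\le\min\{\sqrt\alpha,\ \sqrt{\alpha/2}+\alpha/2\}$.

**Theorem 2.** *For every model with local structure, every $r\ge1$ and every $\alpha\in(0,1)$,*

$$P_D(\psi_r)\ \ge\ P_D^*(\alpha)-\Delta_r(\alpha).$$

No other rule improves the leading term, even with much larger witnesses. Let $\mathcal B(T,\lambda)$ be the following model on a path with $T$ nodes. The nominal data are IID Bernoulli$(\lambda/T)$, and the anomaly sets one uniformly chosen coordinate to $1$. Define $\lambda_\alpha>0$ and $K_0(\alpha)$ by

$$(1+\lambda_\alpha)e^{-\lambda_\alpha}=1-\alpha,\qquad K_0(\alpha)=\frac{(1+\lambda_\alpha)\log(1+\lambda_\alpha)}{\lambda_\alpha}. \tag{3}$$

**Theorem 3.** *Let $\varphi_T$ be any level $\alpha$ rules for $\mathcal B(T,\lambda)$ with $r$ witnesses of radius $h=o(T)$.*

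*(a) If $\lambda=((r+1)!\,\alpha)^{1/(r+1)}$, then*

$$\liminf_{T\to\infty}\big(P_D^*(\alpha)-P_D(\varphi_T)\big)\ge c_r\alpha^{\frac r{r+1}}-(r+3)\alpha .$$

*(b) If $r=1$ and $\lambda=\lambda_\alpha$, then $\limsup_T P_M^*(\alpha)\le e^{-\lambda}$ and $\liminf_T P_M(\varphi_T)\ge K_0(\alpha)e^{-\lambda}$.*

Together the two theorems answer our question. As $\alpha\to0$, the worst-case price of requiring $r$ local witnesses is

$$\Big(\frac{\alpha^r}{(r+1)!}\Big)^{1/(r+1)}+O_r(\alpha).$$

The guarantee can be made to hold at each location separately. It also survives calibration on any number of nominal samples.

**Corollary 4.** *Assume local structure.*

*(a) For every level $\alpha$ rule $\varphi$ and every $\delta>0$, there is a level $\alpha$ rule $\psi$ with $r$ witnesses of radius $3s+2\epsilon$ such that*

$$\mathbb E_{f_i}\psi\ge\mathbb E_{f_i}\varphi-\Delta_r(\alpha)-\delta\qquad\text{for all } i\in I .$$

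*(b) Let $\alpha=j/(n+1)$. The power of the rank rule for $G_r$ is at least that of the rank rule for any other fixed statistic, minus $\Delta_r(\alpha)$.*

### 5.1 Multiple Comparisons vs. the Optimal Rule

An additive bound says little when misses are already rare. For independent locations we can bound the ratio of miss probabilities, with the best possible constant.

Suppose the $L_i$ are independent under $f_0$, as in the deviant channel example. In the *MAX rule* with threshold $u\ge0$, location $i$ fires if $X_i>u$, stays silent if $X_i<u$, and tosses its own independent coin if $X_i=u$. An alarm is raised if any location fires. For identical channels, identical coins and a uniform prior, this is Šidák's test applied to the likelihood ratios.

For $\rho\in[0,1]$, let $\mu(\rho)$ be the positive root of $e^\mu-\rho\mu=1/(1-\alpha)$, and put

$$K(\alpha)=\max_{0\le\rho\le1}\ \frac{1-\rho+\mu(\rho)}{1-\rho e^{-\mu(\rho)}}. \tag{4}$$

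**Theorem 5.** *Let the $L_i$ be independent under $f_0$, with arbitrary laws and an arbitrary prior. If the MAX rule has false alarm rate $\alpha\in(0,1)$, then*

$$P_M(\mathrm{MAX})\le K(\alpha)\,P_M^*(\alpha).$$

*For every $\alpha$, the constant $K(\alpha)$ is the smallest possible.*

By Theorem 3(b), no other one-witness rule can guarantee a ratio below $K_0(\alpha)$. At the usual levels $K_0$ and $K$ nearly coincide (see Sec. 6).

### 5.2 Role of the Assumptions

A loss of $1-\alpha$ is the full gap between a perfect detector and a coin toss.

**Proposition 6.** *Fix $\alpha$, $r$ and $h$. The loss of power can be arbitrarily close to $1-\alpha$ in each of the following cases:*

*(a) for thresholding $\max_iX_i$, in a model with local structure and overlapping windows;*

*(b) for all level $\alpha$ rules with $r$ witnesses of radius $h$, if the Markov assumption is dropped;*

*(c) for all such rules, if the Mask assumption is dropped.*

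Thus the local summation in Equation 2 is needed when windows overlap. Once it is done, the rest of the field is worth at most $\Delta_1(\alpha)$.

## 6 Numerical Values

The entries below are rounded evaluations of the formulas in Sec. 5. The first two result columns bracket the worst-case loss of power of the best one-witness rule. The last two bracket its worst-case miss ratio for independent locations.

| $\alpha$ | $(K_0-1)e^{-\lambda_\alpha}$ | $\Delta_1$ | $K_0$ | $K$ |
|---|---|---|---|---|
| 0.05 | 0.112 | 0.171 | 1.160 | 1.163 |
| 0.01 | 0.061 | 0.073 | 1.071 | 1.071 |
| 0.001 | 0.021 | 0.023 | 1.022 | 1.022 |

The last column is exact for the MAX rule. For the best one-witness rule, we have not determined the exact value within either bracket.

## 7 Appendix

Expectations and probabilities are under $f_0$ unless stated otherwise, and they include any auxiliary randomness. We write $y_+=\max(y,0)$.

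## 8 Proof of Lemma 1

Write $x=(a,b,c)$ for the data in $\omega_i$, in $\omega_{i,\epsilon}\setminus\omega_i$ and outside $\omega_{i,\epsilon}$. The Markov assumption gives $f(x)=f(a\mid b)f(b,c)$ for both $f=f_0$ and $f=f_i$. The second factors agree by the Mask assumption, so $L_i=f_i(a\mid b)/f_0(a\mid b)$. We use this version of $L_i$ throughout, with value $0$ where it is undefined.

If no two of $i_1,\dots,i_l$ interact, then $W=L_{i_2}\cdots L_{i_l}$ is a function of the data outside $\omega_{i_1}$. By the Mask assumption,

$$\mathbb E_0[L_{i_1}W]=\mathbb E_{f_{i_1}}W=\mathbb E_0W .$$

Induction on $l$ gives Equation 1. ∎

## 9 Proof of Theorem 2

Let $\varphi$ be any level $\alpha$ rule. Put $k=r+1$ and $D=S-G_r\ge0$.

**Step 1: reduction to the leftover weight.** We have $(G_r-u)(\psi_r-\varphi)\ge0$ pointwise and $\mathbb E\varphi\le\alpha=\mathbb E\psi_r$. Hence $\mathbb E[G_r\psi_r]\ge\mathbb E[G_r\varphi]$. Since $S\ge G_r$,

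$$P_D(\varphi)-P_D(\psi_r)\le\mathbb E[S\varphi]-\mathbb E[G_r\psi_r]\le\mathbb E[D\varphi]. \tag{5}$$

**Step 2: removing random neighborhoods.** Given $x$, start from $U_0=I$ and write $R_j=X(U_j)$. If $R_j>0$, choose $i_{j+1}\in U_j$ with probability $X_{i_{j+1}}/R_j$ and set $U_{j+1}=U_j\setminus\mathcal N(i_{j+1})$. If $R_j=0$, set all later $R$'s to zero.

In $\mathbb E[R_0\cdots R_{l-1}\mid x]$ the factors $R_j$ cancel the denominators of the sampling probabilities. What remains is $\sum X_{i_1}\cdots X_{i_l}$, summed over ordered $l$-tuples in which no two indices interact. By Equation 1,

$$\mathbb E[R_0\cdots R_{l-1}]=\sum P_{i_1}\cdots P_{i_l}\le1\qquad(l\ge1). \tag{6}$$

Removing at most $r$ neighborhoods leaves weight at least $D$, so $R_j\ge D$ for $j\le r$. Thus $\mathbb ED^k\le1$, and Hölder's inequality gives

$$\mathbb E[D\varphi]\le\alpha^{r/(r+1)}. \tag{7}$$

**Step 3: the sharp constant.** We claim that

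$$k!\,(D-R_k)_+^k\le R_0\cdots R_{k-1},\qquad D^kR_k\le R_0\cdots R_k . \tag{8}$$

The second inequality follows from $R_j\ge D$ for $j<k$. For the first, assume $D>0$, so that $i_1,\dots,i_k$ are all defined. Let $C_l$ be the set of indices that interact with $i_l$ and with none of the other $k-1$ chosen indices. Removing the neighborhoods of those other $k-1=r$ indices leaves exactly the disjoint union $C_l\cup U_k$. Hence $X(C_l)\ge(D-R_k)_+$. The sets $C_{j+1},\dots,C_k$ are disjoint subsets of $U_j$, so

$$R_j\ge(k-j)(D-R_k)_+ .$$

Multiplying over $j=0,\dots,k-1$ proves the claim.

Put $z=(k!\,\alpha)^{-1/k}$ and $b=(1-1/k)z$. The AM–GM inequality gives $y\le b+y^k/(kz^{k-1})$ for $y\ge0$. It follows that

$$D\le b+\frac{(D-R_k)_+^k}{kz^{k-1}}+\frac{D^kR_k}{b^k}.$$

Indeed, this is trivial if $D\le b$. Otherwise use $D\le(D-R_k)_++R_k$ and $(D/b)^k\ge1$. Multiply by $\varphi$ and apply Equations 6 and 8:

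$$\mathbb E[D\varphi]\le\alpha b+\frac1{k\cdot k!\,z^{k-1}}+b^{-k}=\alpha z+\frac{k!\,\alpha}{(1-1/k)^k}\le c_r\alpha^{\frac r{r+1}}+4\,k!\,\alpha .$$

With Equations 5 and 7, this proves the theorem for $r\ge2$.

**Step 4: the case $r=1$.** Let $Z=(S-u)_+\mathbb I_{\{G_1\le u\}}$. On $\{G_1>u\}$ we have $S>u$ and $\psi_1=1$. On $\{G_1=u\}$ we have $S\ge u$. On $\{G_1<u\}$ we have $\psi_1=0$. In each case $(S-u)(\varphi-\psi_1)\le Z\varphi$. Therefore

$$P_D(\varphi)-P_D(\psi_1)\le\mathbb E[(S-u)(\varphi-\psi_1)]\le\mathbb E[Z\varphi]=:\alpha w .$$

When $Z>0$, every neighborhood has weight at most $u$. So $R_0=Z+u$, $R_1\ge Z$ and $R_2\ge(Z-u)_+$. Equation 6 then gives $\mathbb Eg(Z)\le1$ for both

$$g(y)=y(y+u)\qquad\text{and}\qquad g(y)=y(y+u)(y-u)_+ .$$

These functions are convex on $[0,\infty)$ and vanish at $0$. Apply Jensen's inequality to the measure $\varphi f_0/\alpha$, placing its missing mass at $Z=0$. This yields

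$$w(w+u)\le1/\alpha,\qquad w(w+u)(w-u)_+\le1/\alpha .$$

If $u\ge w-1$, then $w+u\ge2w-1$. If $u<w-1$, then $w^2-u^2\ge2w-1$. In both cases $w(2w-1)\le1/\alpha$. Solving this quadratic inequality gives $\alpha w\le\Delta_1(\alpha)$. ∎

## 10 Proof of Theorem 3

Let $N$ be the number of ones, so that $S=N/\lambda$. Call a sample *separated* if any two of its ones are more than $2h$ apart. In a separated sample each ball of radius $h$ contains at most one $1$.

**Part (a).** Let $k=r+1$, so that $\lambda^k/k!=\alpha$. The rule $\{N\ge k\}$ has false alarm rate at most $\mathbb E\binom Nk\le\alpha$. Its power is at least $k\,\mathbb P(N=k)/\lambda$, which tends to $k\alpha e^{-\lambda}/\lambda$. Hence

$$\liminf_T P_D^*(\alpha)\ge k\alpha/\lambda-k\alpha . \tag{9}$$

Let $\theta_j=\mathbb E[\varphi_T\mid N=j]$. Given $N=k$, the sample is separated with probability $1-o(1)$. If such a sample raises an alarm, its $r$ witnesses miss at least one of the $k$ ones, and deleting that one preserves the alarm. List the ones in random order. Deleting the $l$-th leaves a uniformly random $r$-set, so a union bound over $l$ gives $\theta_k\le k\theta_r+o(1)$.

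Also $\mathbb P(N=k)=(\lambda/k+o(1))\,\mathbb P(N=r)$ and $\theta_r\mathbb P(N=r)\le\alpha$. Thus

$$\theta_k\,\mathbb P(N=k)\le\lambda\alpha+o(1).$$

For every integer $N\ge0$ we have $N\le r+\mathbb I_{\{N=k\}}+2\binom N{k+1}$. Consequently

$$\lambda P_D(\varphi_T)=\mathbb E[N\varphi_T]\le r\alpha+\lambda\alpha+\frac{2\lambda^{k+1}}{(k+1)!}+o(1)\le r\alpha+2\lambda\alpha+o(1).$$

Comparing with Equation 9, the limiting gap is at least $\alpha/\lambda-(k+2)\alpha$. This is the stated bound.

**Part (b).** The rule $\{N\ge2\}$ has false alarm rate tending to $\alpha$ and miss probability tending to $e^{-\lambda}$. Suppressing a vanishing fraction of its alarms gives it level $\alpha$. This proves the first claim.

For the second, let $H(y)=y\,(1+\lambda^{-1}\log y)_+$, with $H(0)=0$. This function is continuous, convex and nondecreasing on $[0,1]$. Fix the seed of $\varphi_T$, and let $y$ be the resulting nominal probability of no alarm. We show that the miss probability is at least $H(y)-o(1)$, uniformly in the seed.

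Call a pattern on a ball of radius $h$ *decisive* if every sample showing it raises an alarm. If some all-zero pattern is decisive, then $y\le(2h+1)\lambda/T$, and so $H(y)=0$ for large $T$.

Otherwise, let $F$ be the set of nodes $v$ such that some decisive pattern has a single $1$, located at $v$. Put $\theta=|F|/T$. A separated sample raises an alarm exactly when it has a $1$ in $F$. Under either hypothesis the sample is separated with probability $1-o(1)$. So $y=e^{-\lambda\theta}+o(1)$, and the miss probability is

$$(1-\theta)e^{-\lambda\theta}+o(1)=H(y)+o(1).$$

The mean of $y$ over the seed is at least $1-\alpha$. Jensen's inequality gives $P_M(\varphi_T)\ge H(1-\alpha)-o(1)$, and $H(1-\alpha)=K_0(\alpha)e^{-\lambda}$ by Equation 3. ∎

## 11 Proof of Corollary 4

**Part (a).** Let $\psi^P$ be the rule $\psi_r$ built from the prior $P$. Let $C\subset\mathbb R^I$ be the convex hull of the vectors $(\mathbb E_{f_i}\psi^P)_i$ as $P$ varies. Each point of $C$ is the power vector of a finite mixture of these rules. Such a mixture has level $\alpha$ and the required witnesses.

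Suppose $C$ misses the open convex set

$$\{y:\ y_i>\mathbb E_{f_i}\varphi-\Delta_r(\alpha)-\delta\ \text{ for all } i\}.$$

A separating hyperplane then has a nonzero nonnegative normal, which we scale to a prior $P$. For that prior, $P_D(\psi^P)\le P_D(\varphi)-\Delta_r(\alpha)-\delta$. This contradicts Theorem 2.

**Part (b).** Given the nominal samples and their labels, a rank rule is a threshold rule with randomized ties. Its conditional false alarm rate $A$ is distributed as the $j$-th smallest of $n$ independent uniform variables, whatever the statistic. In particular $\mathbb EA=\alpha$.

Every rank rule therefore has power at most $\mathbb EP_D^*(A)$. By Theorem 2, the rank rule for $G_r$ has power at least $\mathbb EP_D^*(A)-\mathbb E\Delta_r(A)$. Since $\Delta_r$ is concave, $\mathbb E\Delta_r(A)\le\Delta_r(\alpha)$. ∎

## 12 Proof of Theorem 5

Write $\gamma=1-\alpha$, $K=K(\alpha)$, $K_0=K_0(\alpha)$ and $\lambda=\lambda_\alpha$. For a nonnegative random variable $Y$ define

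$$c(Y)=\sup_{t\ge0}\Big\{t-\frac1\gamma\,\mathbb E(t-Y)_+\Big\}.$$

This is the variational form of a tail mean from [11]. If $0\le\chi\le1$ and $\mathbb E\chi\ge\gamma$, then $(t-Y)\chi\le(t-Y)_+$ gives

$$\mathbb E[Y\chi]\ge\gamma\,c(Y). \tag{10}$$

We first treat one Bernoulli variable plus a Poisson variable, and then reduce the general case to it.

**Lemma 7.** *Let $\rho\in[0,1]$, and let $B\in\{0,1\}$ have $\mathbb P(B=0)=\gamma\rho$. Let $N_y=B+\Pi(y)$, where $\Pi$ is an independent unit-rate Poisson process. Then $c(N_y)\ge(1-\rho+y)/K$ for all $y\ge0$.*

*Proof.* First we check that $K\ge K_0\ge1$. With $y_0=\log(1+\lambda)$ we have $K_0=y_0/(1-e^{-y_0})$ and

$$e^{y_0}-y_0=1+\log(1/\gamma)\le1/\gamma .$$

Hence $y_0\le\mu(1)$. Since $y/(1-e^{-y})$ is increasing and at least $1$, taking $\rho=1$ in Equation 4 gives the claim.

Let $F_k(y)=\mathbb P(N_y\le k)$, so that $F_k'(y)=-\mathbb P(N_y=k)$. For $k\ge1$, $F_k$ decreases strictly from $1$ to $0$. Define $\mu_k$ by $F_k(\mu_k)=\gamma$, and set $\mu_0=0$. The sequence $\mu_k$ increases to infinity. For $k\ge0$ put

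$$\Phi_k(y)=k+1-\frac1\gamma\,\mathbb E(k+1-N_y)_+=k+1-\frac1\gamma\sum_{j=0}^kF_j(y).$$

Then $c(N_y)\ge\Phi_k(y)$. Also $\Phi_k'=F_k/\gamma$, so $\Phi_k$ is concave, and $\Phi_k(\mu_k)=\Phi_{k-1}(\mu_k)$ for $k\ge1$. It therefore suffices to prove $\Phi_k(y)\ge(1-\rho+y)/K$ at $y=\mu_k$ and $y=\mu_{k+1}$, for each $k$.

For $k=0$ we have $\Phi_0(y)=1-\rho e^{-y}$. The inequality holds at $0$ because $K\ge1$. Since $F_1(y)=e^{-y}(1+\gamma\rho y)$, we have $\mu_1=\mu(\rho)$, and the inequality holds there by Equation 4. By induction, it remains to show that

$$\frac1\gamma\int_{\mu_k}^{\mu_{k+1}}F_k(y)\,dy\ \ge\ \frac{\mu_{k+1}-\mu_k}{K_0}\qquad(k\ge1). \tag{11}$$

We first bound $F_k(\mu_{k+1})$. The argument is an instance of the fact that adding independent noise makes a log-concave variable more dispersed [12]. Let $Q$ and $g$ be the survival function and density of a Gamma$(2)$ variable. Thus $Q(y)=(1+y)e^{-y}$ and $g(y)=ye^{-y}$ for $y\ge0$, while $Q=1$ and $g=0$ for $y<0$. We can write $g=J\circ Q$ on all of $\mathbb R$. The function $J$ is concave on $(0,1]$, because $J'(Q(y))=1-1/y$ increases with $y$ while $Q$ decreases.

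Now $F_{k+1}$ is the survival function of the time of arrival number $k+2-B\ge2$ of $\Pi$. This time is a Gamma$(2)$ variable plus an independent $Z\ge0$. By Jensen's inequality,

$$\mathbb P(N_y=k+1)=\mathbb E\,g(y-Z)\le J\big(\mathbb E\,Q(y-Z)\big)=J(F_{k+1}(y)).$$

At $y=\mu_{k+1}$ the right side is $J(\gamma)=\lambda e^{-\lambda}$. Hence

$$F_k(\mu_{k+1})\ge\gamma-\lambda e^{-\lambda}=\gamma/(1+\lambda).$$

For $k\ge1$, the function $-F_k'(y)=e^{-y}y^{k-1}\big(k(1-\gamma\rho)+\gamma\rho y\big)/k!$ is log-concave on $(0,\infty)$. The survival function of a log-concave density is log-concave [13], so $F_k$ is log-concave. It follows that

$$F_k\big((1-\theta)\mu_k+\theta\mu_{k+1}\big)\ge\gamma(1+\lambda)^{-\theta}\qquad(0\le\theta\le1).$$

Since $\int_0^1(1+\lambda)^{-\theta}d\theta=1/K_0$, Equation 11 follows. □

**Upper bound.** If $u=0$, then $S=0$ whenever no location fires, so $P_M(\mathrm{MAX})=0$. Assume $u>0$ and put $Y_i=X_i/u$. Let $q_i$ be the probability that $i$ is silent, and define $\rho_i\in[0,1]$ by

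$$1-\rho_i=\mathbb E[Y_i\mid i\text{ is silent}].$$

By independence $\prod_iq_i=\gamma$. Independence and Equation 10 give

$$P_M(\mathrm{MAX})=u\gamma\sum_i(1-\rho_i),\qquad P_M^*(\alpha)\ge u\gamma\,c\Big(\sum_iY_i\Big). \tag{12}$$

We make three replacements, keeping the summands independent. None of them decreases $\mathbb E(t-\sum_iY_i)_+$ for any $t$, so none increases $c$.

*(i) Pass to Bernoulli variables.* Replace $Y_i$ by a Bernoulli variable with mean $\mathbb E\min(Y_i,1)=1-q_i\rho_i$. This is allowed because every convex nonincreasing $\phi$ satisfies $\phi(y)\le(1-\bar y)\phi(0)+\bar y\phi(1)$ for $y\ge0$, where $\bar y=\min(y,1)$.

*(ii) Move all false alarms to one location.* Label the indices so that $\rho_1$ is the smallest. For each $i\ne1$ in turn, replace $(q_1,q_i)$ by $(q_1q_i,1)$. The product of the two probabilities of zero, $q_1\rho_1$ and $q_i\rho_i$, is unchanged. Their sum increases by $(1-q_i)(\rho_i-q_1\rho_1)\ge0$. So the probability that both variables equal $0$ is unchanged, and the probability that both equal $1$ does not increase. The sum of the two variables thus becomes stochastically smaller. At the end $q_1=\gamma$, and all other $q_i$ equal $1$.

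*(iii) Pass to Poisson variables.* For $i\ne1$, replace Bernoulli$(1-\rho_i)$ by Poisson$(1-\rho_i)$. This standard convex comparison holds because, on the integers, a convex function lies above the line through its values at $0$ and $1$.

The resulting sum is $N_y$ of Lemma 7, with $\rho=\rho_1$ and $y=\sum_{i\ne1}(1-\rho_i)$. Hence $c(\sum_iY_i)\ge\sum_i(1-\rho_i)/K$. Equation 12 now gives $P_M(\mathrm{MAX})\le KP_M^*(\alpha)$.

**Sharpness.** Take a maximizer $\rho$ in Equation 4, and let $0<y<\mu(\rho)$ and $\delta>0$. Under $f_0$, let $x_0$ take the values $1+\delta$, $1$, $0$ with probabilities $\alpha$, $\gamma(1-\rho)$, $\gamma\rho$. Let $x_1,\dots,x_m$ be Bernoulli$(y/m)$, with all coordinates independent. Put

$$M=\sum_i\mathbb Ex_i,\qquad L_i=x_i/\mathbb Ex_i,\qquad P_i=\mathbb Ex_i/M .$$

This is a deviant channel model with $X_i=x_i/M$. The MAX rule with false alarm rate $\alpha$ raises an alarm exactly when $x_0=1+\delta$. Its miss probability is $\gamma(1-\rho+y)/M$.

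Compare it with the rule that raises an alarm when at least two coordinates are nonzero. As $m\to\infty$, the false alarm rate of this rule tends to $1-F_1(y)<\alpha$. Its miss probability is at most

$$\frac{1+\delta}M\big(F_1(y)-\gamma\rho e^{-y}+o(1)\big).$$

Let $m\to\infty$, then $\delta\to0$ and $y\uparrow\mu(\rho)$. Since $F_1(y)\to\gamma$, the resulting lower bound on $P_M(\mathrm{MAX})/P_M^*(\alpha)$ tends to $K$. ∎

## 13 Proof of Proposition 6

**Part (a).** Take independent coordinates, two of which are $x_a\sim$ Bernoulli$(\alpha)$ and $x_b\sim$ Bernoulli$(\alpha')$ with $0<\alpha'<\alpha$. Let $m$ anomalies, whose windows all contain $a$, set $x_a=1$. Let one further anomaly set $x_b=1$, and use the uniform prior. The rule $\{x_a=1\}$ has level $\alpha$ and power at least $m/(m+1)$.

The statistic $\max_iX_i$ is largest on $\{x_b=1\}$, so thresholding it leaves a false alarm budget of only $\alpha-\alpha'$ for other samples. Its power is therefore at most

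$$\frac1{m+1}+\alpha'+\frac{\alpha-\alpha'}\alpha .$$

Let $m\to\infty$ and $\alpha'\uparrow\alpha$.

**Parts (b) and (c).** We work on a path, where $r$ witnesses cover at most $w=r(2h+1)$ nodes. Suppose an anomalous sample can be turned into a nominal one by a random edit that, given the sample, changes each coordinate with probability at most $p$. Any alarm survives this edit with probability at least $1-wp$. Every level $\alpha$ rule with such witnesses therefore satisfies $(1-wp)P_D\le\alpha$.

For (b), let $f_0$ be uniform on $\mathbb Z_m^T$ with $m\ge1/\alpha$. Let every $f_v$ be uniform on the samples whose coordinates sum to zero. The Mask assumption holds with $\omega_v=\{v\}$, and $P_D^*(\alpha)=1$. Resampling one uniformly chosen coordinate is an edit with $p=1/T$.

For (c), let $f_0$ be IID Bernoulli$(1/2)$, and let every $f_v$ be IID Bernoulli$(1/2+\delta)$ with $\delta=T^{-1/3}$. The Markov assumption holds, and $P_D^*(\alpha)\to1$ by Chebyshev's inequality for the number of ones. Deleting each $1$ independently with probability $2\delta/(1+2\delta)$ is an edit with $p\le2\delta$.

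In both cases $wp\to0$ as $T\to\infty$. ∎
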